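\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{\Alph{theorem}}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tf}{\mathrm{TF}^*}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\fiwl}{\widehat f^{\mathrm{IWL}}}
\newcommand{\fdann}{\widehat f^{\mathrm{DANN}}}
\newcommand{\fsel}{\widehat f^{\mathrm{ICUDA}}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Automatic Domain Adaptation\\ by Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
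\maketitle

\begin{abstract}
A Transformer that adapts to a new domain has to decide, without target labels, which adaptation method to use.
Hataya, Matsui and Imaizumi state that three layers suffice to choose between importance weighting and domain-adversarial training, according to whether the source support covers the target support.
We give a short, self-contained proof under their stated hypotheses, with two layers and one attention head.
It uses the Stone--Weierstrass theorem, Lusin's theorem and Chebyshev's inequality, and it also yields their approximation results for the two predictors.
The weights depend on the source distribution but not on the target, and we show that under these hypotheses they cannot be independent of both.
We also shorten their distribution-free selector to three explicit blocks.
\end{abstract}

\section{Introduction}

Unsupervised domain adaptation (UDA) uses labeled source data and unlabeled target data to predict in the target domain.
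Importance-weighted learning (IWL), for instance with the uLSIF estimator \citep{kanamori}, needs a density ratio between the domains.
The domain-adversarial neural network (DANN) of \citet{ganin} does not.
It is therefore natural to use IWL when the ratio exists and DANN otherwise.

Building on \citet{bai}, \citet{hmi}, henceforth HMI, studied whether a Transformer can make this choice in context.
Their main result, Theorem~3, asserts that it can.
Their argument first simulates the optimization steps of IWL and DANN.
With both predictions placed in the tokens, five further blocks approximate a kernel, an exponential, a logarithm and an indicator, so as to threshold a soft minimum of density estimates.
The analysis draws on uniform rates for kernel density estimation \citep{jiang} and assumes that the soft minimum has a bounded density.

A separate line of work concerns networks that average features over a set \citep{zaheer}.
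\citet{pevny} used the Stone--Weierstrass theorem to prove that such networks are universal, for continuous and for measurable functions.
\citet{lee} and \citet{alberti} realized the average by attention, and \citet{furuya24,furuya26} obtained universality uniformly in the context length.
These results approximate a given function of the data.
The choice between IWL and DANN depends on the unknown distributions, so it also requires a statistical test.

In this paper we separate the test from the construction of the network.
Neither part then needs to simulate an optimization algorithm.
Our contributions are the following.
\begin{enumerate}[leftmargin=*]
\item We prove HMI's Theorem~3 from the raw input and under its stated hypotheses (Theorem~\ref{thm:main}).
The new ingredient is a test of support inclusion that thresholds a single sample mean.
The whole proof consists of Appendices~\ref{app:pool} and~\ref{app:main}.
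\item We obtain HMI's approximations of the IWL and DANN predictions, their Theorem~1 and Corollary~1, by checking continuity (Corollary~\ref{cor:uda}).
\item We show that weights independent of both distributions require an additional hypothesis (Proposition~\ref{prop:lower}).
For such weights, we simplify the selector in HMI's appendix so that only the kernel is approximated (Theorem~\ref{thm:gate}).
\end{enumerate}

\section{Preliminary}

\subsection{Unsupervised Domain Adaptation}

\begin{description}[leftmargin=*]
\item[Setup.]
Let $\cX\subset\R^d$ and $\cY\subset\R$ be compact.
The source and target distributions $P_S,P_T$ on $\cX\times\cY$ have covariate densities $p_S,p_T$ on $\cX$.
After deleting a null set from $\cX$, we may assume that every ball centered in $\cX$ meets $\cX$ in positive volume.
An \emph{input} is a point
\[
\omega=\bigl((x_i^S,y_i^S)_{i\le n},\ (x_j^T)_{j\le n'},\ x_*\bigr)\in\cI:=(\cX\times\cY)^n\times\cX^{n'}\times\cX .
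\]
In probability statements its components are independent, with $(x_i^S,y_i^S)\sim P_S$ and $x_j^T,x_*\sim p_T$.
A \emph{rule} is a Borel function $F:\cI\to\R$ that is unchanged when the source sample or the target sample is reordered.

\item[Instance-based Methods.]
Fix a feature map $\phi:\cX\to\R^J$, a loss $\ell$ and $\lambda>0$.
Put $\Psi=\frac1n\sum_i\phi(x_i^S)\phi(x_i^S)^\top$ and $\psi=\frac1{n'}\sum_j\phi(x_j^T)$.
IWL with uLSIF predicts $\fiwl=\langle w^*,\phi(x_*)\rangle$, where
\begin{align}
\widehat\alpha&=\operatorname*{argmin}_{\alpha\ge0}\ \tfrac12\alpha^\top(\Psi+\lambda I)\alpha-\psi^\top\alpha,\label{eq:alpha}\\
w^*&=\operatorname*{argmin}_{w\in\R^J}\ \sum_{i=1}^n\langle\widehat\alpha,\phi(x_i^S)\rangle\,\ell\bigl(\langle w,\phi(x_i^S)\rangle,y_i^S\bigr).\label{eq:w}
\end{align}
If \eqref{eq:w} has no unique solution, any convention that makes $\fiwl$ a rule is allowed.
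\emph{Finite-step IWL} replaces the two minimizations by $L_1$ and $L_2$ gradient steps of fixed size, started at zero.

\item[Feature-based Methods.]
DANN trains a label score $\Lambda(x)=\sum_k w_k r(\langle u_k,x\rangle)$ and a domain score $\Delta(x)=\sum_k v_k r(\langle u_k,x\rangle)$, with activation $r$ and sigmoid cross-entropy losses.
From a fixed initial point, it takes $L$ gradient descent--ascent steps on the empirical label loss minus a multiple of the empirical domain loss.
After each step it projects the parameters onto a product of closed balls.
The final value of $\Lambda(x_*)$ is the rule $\fdann$.
\end{description}

\subsection{In-context Learning}

\begin{description}[leftmargin=*]
\item[Setup.]
We use HMI's encoding.
With $N=n+n'$, the input consists of $N+1$ tokens $z_i=(x_i,y_i,t_i,s_i,1)$, each padded with zeros to a vector $h_i\in\R^D$.
The flags $(t_i,s_i)$ equal $(1,1)$ for source tokens, $(0,1)$ for target tokens and $(0,0)$ for the query.
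Unobserved labels are set to zero.
As in HMI, the construction chooses $D$.

\item[Transformer.]
Let $\sigma(u)=\max(u,0)$.
A layer applies an attention block and then an MLP block:
\[
h_i\mapsto h_i+\frac1{N+1}\sum_{m=1}^M\sum_{j=1}^{N+1}\sigma(\langle Q_mh_i,K_mh_j\rangle)V_mh_j,
\qquad
h_i\mapsto h_i+W_2\sigma(W_1h_i).
\]
The output $\tf(\omega)$ is the final label coordinate of the query token.
The constant coordinate supplies biases.
In particular, for affine functions $A$ and $A'$, the choices $Qh=(A(h),1,0,\dots)$ and $Kh=(1,A'(h),0,\dots)$ give a head with score $A(h_i)+A'(h_j)$.
Layers and heads with zero weights have no effect, so any construction can be padded to more layers and heads.
\end{description}

\section{Approximating UDA Algorithms with One Attention Head}

One averaging head suffices for every continuous rule, however many steps its definition takes.

\begin{theorem}\label{thm:pool}
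Let $\cC\subset\cI$ be compact, and let $F$ be a rule whose restriction to $\cC$ is continuous.
For every $\eps>0$ there is a Transformer with two layers and one head such that $|\tf-F|\le\eps$ on $\cC$.
\end{theorem}

This is the principle of \citet{pevny} and \citet{alberti}, stated for HMI's architecture.
We prove it in full, with the classical device of applying Stone--Weierstrass to exponentials \citep[see][]{cotter}.
This avoids both multisymmetric polynomials and the multivariate universal approximation theorem.

\begin{corollary}\label{cor:uda}
Suppose that $\phi$, $\ell$ and $\partial_1\ell$ are continuous and that $r$ is $C^1$.
Transformers with two layers and one head approximate each of the following uniformly, to any accuracy:
\begin{enumerate}[label=(\alph*),nosep]
\item $\fiwl$, on any compact set of inputs on which $w^*$ is unique and bounded;
\item finite-step IWL, on all of $\cI$;
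\item $\fdann$, on all of $\cI$.
\end{enumerate}
\end{corollary}

HMI's Theorem~1 approximates $\fiwl$ with $L_1+L_2+1$ layers and $M$ heads, at an input satisfying a norm bound and a Hessian bound.
Part~(a) gives this conclusion for a whole compact set of inputs, without the Hessian bound.
Part~(b) covers the iterates that their proof tracks, and part~(c) gives the prediction guarantee of their Corollary~1.

Compactness cannot be dropped from~(a).
Take $\phi(x)=x$, the squared loss, one source point $(u,\pm u)$, and one target point $x_1^T=x_*=1$.
Then $\fiwl=\pm1$ for every $u>0$.
The two inputs have the same limit as $u\to0$, so no continuous function on $\cI$ approximates both families.

\subsubsection*{Proof Outline}
The full proofs are in Appendices~\ref{app:pool} and~\ref{app:uda}.
\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=*]
\item \textbf{Approximation.}
Exponentials of token averages are closed under multiplication and determine the input up to order.
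Hence $F$ is close to a linear combination of them.
\item \textbf{Realization.}
The first MLP computes features, the head averages them, and the second MLP interpolates the exponential.
\end{enumerate}

\section{Automatic Algorithm Selection}

We say that $(P_S,P_T)$ has \emph{overlap} if $p_S(x)>0$ at every $x$ with $p_T(x)>0$.
HMI's selected predictor is
\[
\fsel=\begin{cases}\fiwl&\text{if $(P_S,P_T)$ has overlap},\\ \fdann&\text{otherwise.}\end{cases}
\]
Their Theorem~3 assumes that $p_T$ is Lipschitz and that $n'\ge\eps^{-3}\log n'$.
It concludes that some three-layer Transformer with $M$ heads is within $\eps$ of $\fsel$ with probability at least $1-1/n'-O(\eps)$.

\subsection{Selection under the Stated Hypotheses}

\begin{theorem}[Main theorem]\label{thm:main}
Fix $P_S$, $\eps>0$, and sample sizes $n,n'\ge1$ with $n'\ge\eps^{-3}\log n'$.
There is a Transformer with two layers and one head such that, for every $P_T$ with Lipschitz density $p_T$,
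\[
\Pr\bigl(|\tf-\fsel|\le\eps\bigr)\ge1-\frac1{n'}-C\eps ,
\]
where $C$ depends only on $\cX$, $p_S$ and $p_T$.
If the weights may also depend on $P_T$, the right-hand side can be replaced by $1-\eps$.
\end{theorem}

HMI's statement fixes both distributions before the Transformer, so either assertion implies it.
The first assertion also shows that the choice is made in context, since one network serves targets with and without overlap.
It needs no regularity of $p_S$, no lower bound on $n$, and no precomputed predictions in the tokens.

\subsubsection*{Proof Outline}
The full proof is in Appendix~\ref{app:main}.
\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=*]
\item \textbf{Testing overlap.}
Let $(a_k)$ be dense in the zero set of $p_S$.
Overlap holds exactly when the number $\sum_k2^{-k}p_T(a_k)$ is zero.
We estimate this number by a sample mean and threshold it.
\item \textbf{Realizing the selected rule.}
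Running the test and then the chosen algorithm is a rule.
By Lusin's theorem it is continuous on a compact set of high probability, where Theorem~\ref{thm:pool} applies.
Such a passage from continuous to measurable functions is standard \citep{hornik,pevny}.
\end{enumerate}

\subsection{Selection with Distribution-free Weights}

One may ask for weights that depend on neither distribution.
A contamination argument in the style of \citet{bahadur} shows that the stated hypotheses do not allow this.

\begin{proposition}\label{prop:lower}
Suppose that $(P_S,P_T)$ has no overlap, and put $P_S'=(1-\frac1{2n})P_S+\frac1{2n}P_T$.
For a Borel function $T:\cI\to\R$, let $e$ and $e'$ be the probabilities that $|T-\fsel|>\eps$ for the pairs $(P_S,P_T)$ and $(P_S',P_T)$, respectively.
Then
\[
e+2e'\ge\Pr\nolimits_{P_S,P_T}\bigl(|\fiwl-\fdann|>2\eps\bigr).
\]
\end{proposition}

For example, take Lipschitz densities with disjoint supports, and let all labels equal $1$.
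With $\phi\equiv1$ and the squared loss, $\fiwl=1$.
With one $\tanh$ unit and the constraint $|w_1|\le1/2$, we have $|\fdann|\le1/2$.
Thus $\max(e,e')\ge1/3$ for all $\eps<1/4$ and all sample sizes.
For fixed $n$ the two pairs do not change as $\eps\to0$ and $n'\to\infty$, so distribution-dependent constants in $O(\eps)$ do not help.

The selector in HMI's appendix is distribution-free, and it follows an empirical criterion in place of overlap.
For a kernel $k$, put
\[
\widehat p(x)=\frac1n\sum_{i=1}^nk(x,x_i^S),\qquad \kappa=\min_{j\le n'}\widehat p(x_j^T).
\]
Their selector receives approximations $a$ and $b$ of $\fiwl$ and $\fdann$ in the tokens, and chooses between them by comparing $\kappa$ with a threshold $\delta>0$.
Three blocks suffice for this task.

\begin{theorem}\label{thm:gate}
Suppose that $k$ is within $\eps$ on $\cX^2$ of a linear combination of $M$ ReLUs of affine functions.
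Suppose also that the query token carries two additional numbers $a,b$ with $|a-b|\le B$, where $B$ is fixed.
There is a two-layer Transformer with $M$ heads in the first layer, one head in the second, four hidden units and two scratch coordinates, whose weights do not depend on $P_S$ or $P_T$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Its output is exactly $a$ if $\kappa\ge\delta$, and exactly $b$ if $\kappa\le\delta-3\eps$.
\item Assume that $0\le k\le k_{\max}$, that $\sup_x|\E\widehat p(x)-p_S(x)|\le\delta/4$, and that $\min(n,n')\ge\eps^{-3}\log n'$.
Assume also that either $p_S\ge2\delta$ on $\{p_T>0\}$, or $\pi:=\Pr(p_S(x_1^T)=0)>0$.
Then, with probability at least $1-1/n'-O(\eps)$, the output is $a$ if overlap holds and $b$ otherwise.
The implied constant depends only on $\delta$, $k_{\max}$ and, in the second case, $\pi$.
\end{enumerate}
\end{theorem}

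If $\kappa$ has a bounded density, part~(a) shows that the output agrees with the threshold criterion with probability $1-O(\eps)$.
The same holds if, as in HMI's proof, a soft minimum within $\eps$ of $\kappa$ has a bounded density.
Part~(b) gives conditions under which the criterion detects overlap.
Its bias condition holds when $p_S$ is Lipschitz on $\R^d$ and $k$ is a Gaussian density whose bandwidth $h$ satisfies $\operatorname{Lip}(p_S)\,h\sqrt d\le\delta/4$.

When $a$ and $b$ are continuous rules, as in Corollary~\ref{cor:uda}(b) and~(c), the selector's output is also a continuous rule.
Theorem~\ref{thm:pool} then reproduces it within $\eps$ from the raw input, again with two layers and distribution-free weights.

\subsubsection*{Proof Outline}
The full proofs are in Appendix~\ref{app:free}.
\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=*]
\item \textbf{Summing deficits.}
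A minimum is at least a threshold exactly when the deficits below that threshold sum to zero.
After the density estimates are formed, one head computes a multiple $S$ of this sum.
\item \textbf{Gating.}
The expression $b+\sigma(a-b-S)-\sigma(b-a-S)$ equals $a$ if $S=0$, and equals $b$ if $S\ge|a-b|$.
\end{enumerate}
The density estimation block is HMI's.
Masking by large negative scores and detecting minima by sums of ReLUs appear in \citet{bai}, and exact ReLU gates are standard \citep[e.g.,][Lemma~B.2]{anand}.

\section{Conclusion and Discussion}

The selection theorem follows from two facts: overlap can be tested with one sample mean, and one averaging head can approximate any rule in probability.
The proof uses no special property of IWL or DANN, so it applies to any two rules.

\begin{description}[leftmargin=*]
\item[Limitations.]
Like the statements of HMI's Theorems~1 and~3, our Theorem~\ref{thm:pool}, Corollary~\ref{cor:uda} and Theorem~\ref{thm:main} bound only the numbers of layers and heads.
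The embedding dimension, MLP width and weights may be much larger than in HMI's step-by-step constructions.
Theorem~\ref{thm:gate} has explicit sizes.
We neither use nor reprove the layer-by-layer simulation of DANN and its size bounds in their Theorem~2.
All results concern the existence of weights and say nothing about finding them by training.
\end{description}

\appendix
\section{Proofs}

We use two textbook theorems \citep[see][]{folland}.
\begin{description}[leftmargin=*]
\item[Stone--Weierstrass.]
Let $\mathcal A$ be an algebra of continuous real functions on a compact metric space, containing the constants.
A continuous $F$ is a uniform limit of members of $\mathcal A$ if $\mathcal A$ separates every two points at which $F$ differs.
(This is the usual statement, applied after identifying the points that $\mathcal A$ does not separate.)
\item[Lusin.]
Let $\nu$ be a finite Borel measure on a compact metric space, and let $F$ be a real Borel function.
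For every $\eta>0$ there is a compact set $\cC$ such that $F|_\cC$ is continuous and the complement of $\cC$ has measure at most $\eta$.
\end{description}

\subsection{Approximation of Continuous Rules}\label{app:pool}

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
\textbf{Step 1.}
Let $\mathcal G$ be the linear span of the ReLUs of affine functions of a token.
For $g\in\mathcal G$ put $\bar g(\omega)=\frac1{N+1}\sum_jg(z_j)$.
Since $e^{\bar g_1}e^{\bar g_2}=e^{\overline{g_1+g_2}}$, the span $\mathcal A$ of the functions $e^{\bar g}$ is an algebra containing the constants.

Suppose that $F(\omega)\ne F(\omega')$.
The flags identify the role of each token and $F$ ignores order, so some token $z^\circ$ has different multiplicities in $\omega$ and $\omega'$.
The two inputs have finitely many tokens, so there is an affine function $u$ with $u(z^\circ)=0$ and $|u(z)|\ge1$ at each of their other tokens.
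The function
\[
g=\sigma(u+1)-2\sigma(u)+\sigma(u-1)\in\mathcal G
\]
equals $1$ at $z^\circ$ and $0$ at the other tokens.
Hence $\bar g(\omega)\neq\bar g(\omega')$.
By Stone--Weierstrass, some finite sum $\sum_kc_ke^{\bar g_k}$ is within $\eps/2$ of $F$ on $\cC$.

\textbf{Step 2.}
The functions $\bar g_k$ take values in a bounded interval.
If $E$ is a sufficiently fine piecewise linear interpolant of $\exp$ on that interval, then $\sum_kc_kE(\bar g_k)$ is within $\eps$ of $F$ on $\cC$.
On the interval, $E$ is a constant plus a linear combination of shifted ReLUs.

Set the first attention block to zero, and let the first MLP write the numbers $g_k(z_i)$ into empty coordinates of token $i$.
In the second layer, one head with constant score $1$ writes their averages $\bar g_k$ into further empty coordinates.
The second MLP adds $\sum_kc_kE(\bar g_k)$ to the label coordinate, which is still zero in the query token.
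\end{proof}

\subsection{Selection under the Stated Hypotheses}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first assertion is vacuous for $n'=1$, so assume $n'\ge2$, which gives $n'\ge\eps^{-3}\log2$.
It suffices to treat $\eps$ below some $\eps_0(\cX,p_S,p_T)>0$, because we may take $C\ge1/\eps_0$.
In particular, assume $\eps<\vol(\cX)$.
Let $L_T$ be the Lipschitz constant of $p_T$ and let $B_T=\max p_T$.

\textbf{Step 1.}
If $p_S$ has no zero in $\cX$, overlap always holds; put $F=\fiwl$ and go to Step~2.
Otherwise fix a sequence $(a_k)_{k\ge1}$, with repetitions allowed, that is dense in $\{x\in\cX:p_S(x)=0\}$.
Since $p_T$ is continuous and nonnegative, overlap holds if and only if
\[
m:=\sum_{k\ge1}2^{-k}p_T(a_k)=0 .
\]
Let $\rho_k$ be the smallest radius for which $A_k=\{x\in\cX:\|x-a_k\|\le\rho_k\}$ has volume $\eps$.
Each $\rho_k$ is at most $\operatorname{diam}\cX$.
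It tends to zero with $\eps$, because every ball around $a_k$ meets $\cX$ in positive volume.
Hence $\rho:=\sum_k2^{-k}\rho_k$ and $\tau:=\sqrt{\rho+\eps}$ tend to zero with $\eps$.
Define
\[
g=\frac1\eps\sum_{k\ge1}2^{-k}\mathbf 1_{A_k},\qquad
\widehat m=\frac1{n'}\sum_{j=1}^{n'}g(x_j^T),\qquad
F=\begin{cases}\fiwl&\text{if }\widehat m\le\tau,\\ \fdann&\text{if }\widehat m>\tau.\end{cases}
\]
Then $F$ is a rule, and its definition does not involve $P_T$.

The average of $p_T$ over $A_k$ is at most $B_T$ and is within $L_T\rho_k$ of $p_T(a_k)$.
Together with $0\le g\le1/\eps$, this gives
\[
|\E\widehat m-m|\le L_T\rho\le L_T\tau^2,
\qquad
\operatorname{Var}\widehat m\le\frac{\E g(x_1^T)}{\eps n'}\le\frac{B_T}{\eps n'} .
\]
For small $\eps$ we have $L_T\tau^2\le\tau/2$, and either $m=0$ or $m\ge2\tau$.
In both cases a wrong choice forces $|\widehat m-\E\widehat m|\ge\tau/2$.
Chebyshev's inequality and $\tau^2\ge\eps$ give
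\[
\Pr(F\ne\fsel)\le\frac{4B_T}{\eps n'\tau^2}\le\frac{4B_T}{\eps^2n'}\le6B_T\eps .
\]

\textbf{Step 2.}
Apply Lusin's theorem to $F$ and the finite measure $\nu=P_S^{\otimes n}\otimes\vol^{\otimes(n'+1)}$ on $\cI$.
It gives a compact set $\cC$ such that $F|_\cC$ is continuous and $\nu(\cI\setminus\cC)\le\eps^{n'+2}$.
Theorem~\ref{thm:pool} gives a Transformer with $|\tf-F|\le\eps$ on $\cC$.
None of these choices involves $P_T$.

The law of the input is at most $B_T^{n'+1}\nu$, so $\Pr(\omega\notin\cC)\le\eps$ once $\eps\le1/B_T$.
The total failure probability is therefore at most $(6B_T+1)\eps$.
This proves the first assertion.

For the second assertion, both distributions are fixed, so $\fsel$ is itself a rule.
Apply Lusin's theorem to it with the law of the input and $\eta=\eps$, and then apply Theorem~\ref{thm:pool}.
\end{proof}

\subsection{In-context IWL and DANN}\label{app:uda}

\begin{proof}[Proof of Corollary~\ref{cor:uda}]
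By Theorem~\ref{thm:pool}, it suffices to check continuity.
In (b) and (c), every update is jointly continuous in the current parameters and the input, and so is the final evaluation at $x_*$.
The prediction is a finite composition of these maps.

For (a), consider a jointly continuous objective $R(v,\omega)$, minimized over $v$ in a fixed closed set, whose minimizer $v(\omega)$ is unique and bounded.
If $\omega_k\to\omega$, passing to the limit in $R(v(\omega_k),\omega_k)\le R(v(\omega),\omega_k)$ shows that every limit point of $v(\omega_k)$ equals $v(\omega)$.
Thus $v(\cdot)$ is continuous.
This applies to \eqref{eq:alpha}, which is strongly convex and satisfies $\|\widehat\alpha\|\le2\|\psi\|/\lambda$ by comparison with $\alpha=0$.
The objective in \eqref{eq:w} is therefore jointly continuous, and the same argument applies to $w^*$.
\end{proof}

\subsection{Selection with Distribution-free Weights}\label{app:free}

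\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The pair $(P_S',P_T)$ has overlap.
Its input law is at least $(1-\frac1{2n})^n\ge\frac12$ times that of $(P_S,P_T)$.
Under $(P_S,P_T)$ we therefore have $\Pr(|T-\fiwl|>\eps)\le2e'$ and $\Pr(|T-\fdann|>\eps)=e$.
One of these two events occurs whenever $|\fiwl-\fdann|>2\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gate}]
\textbf{Step 1.}
Write the approximant of $k(x,x')$ as $\sum_{m=1}^Mc_m\sigma(\langle u_m,x\rangle+\langle v_m,x'\rangle+\beta_m)$.
Below, $R$ is a constant larger than all unmasked scores, which are bounded because $\cX$ is compact.
Give head $m$ of the first layer the score
\[
\langle u_m,x_i\rangle+\langle v_m,x_j\rangle+\beta_m-R(1-t_j)
\]
and the constant value $(N+1)c_m/n$ in the first scratch coordinate.
Only source tokens contribute, so token $i$ receives a number $p_i$ with $|p_i-\widehat p(x_i)|\le\eps$.
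Set the first MLP to zero.

Give the head of the second layer the score $\delta-\eps-p_j-R(1-s_j+t_j)$ and the constant value $(N+1)B/\eps$ in the second scratch coordinate.
Only target tokens contribute, so every token receives
\[
S=\frac B\eps\sum_{j=n+1}^{N}\sigma(\delta-\eps-p_j).
\]
If $\kappa\ge\delta$, every summand vanishes and $S=0$.
If $\kappa\le\delta-3\eps$, some summand is at least $\eps$ and $S\ge B$.

\textbf{Step 2.}
Let the second MLP add
\[
\sigma(b)-\sigma(-b)+\sigma(a-b-S)-\sigma(b-a-S)
\]
to the label coordinate.
This equals $a$ if $S=0$, and equals $b$ if $S\ge B$.
Part~(a) follows.

\textbf{Step 3.}
For (b), we may assume that $n'\ge2$, $\eps\le\delta/6$ and $24k_{\max}^2\eps^3\le\delta^2$, by enlarging the implied constant.
Hoeffding's inequality states that the mean of $n$ independent variables in $[0,k_{\max}]$ deviates from its expectation by more than $t$ with probability at most $2\exp(-2nt^2/k_{\max}^2)$.
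Condition on the target sample, and apply this with $t=\delta/4$ at each target point.
Together with the bias bound, it gives $|\widehat p(x_j^T)-p_S(x_j^T)|\le\delta/2$ for all $j$, except with probability at most
\[
2n'\exp\Bigl(-\frac{n\delta^2}{8k_{\max}^2}\Bigr)\le\frac2{(n')^2}\le\frac1{n'} .
\]
Suppose that these $n'$ inequalities hold.
If $p_S\ge2\delta$ on $\{p_T>0\}$, then overlap holds and $\kappa\ge\delta$ almost surely.
If $\pi>0$, then overlap fails, and $\kappa\le\delta/2\le\delta-3\eps$ unless every target point avoids $\{p_S=0\}$.
That event has probability $(1-\pi)^{n'}\le1/(\pi n')\le\eps^3/(\pi\log2)$.
Part~(a) now gives the claim.
\end{proof}

\end{document}
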